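# A Short Convergence Proof for the Dual Alternating Direction Method in Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fukushima obtained a decomposition algorithm for separable convex programs by applying the alternating direction method of multipliers to the dual problem. He proved that, if the primal and dual problems are solvable and the primal solution set is bounded, then the primal iterates are bounded and all their limit points are optimal. We give a short, self-contained proof under the same hypotheses. One telescoping inequality shows that the iterates form a minimizing sequence for a fixed exact penalty function with compact level sets. Convergence of the multipliers is not needed, and no duality theorem, minimax theorem, epi-convergence or subdifferential calculus is invoked.

**Keywords:** Separable convex programming, alternating direction method of multipliers, augmented Lagrangian, exact penalty, minimizing sequence.

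## 1. Introduction

This paper concerns the convergence of Fukushima's algorithm [7] for the problem

$$
\text{(P)}\qquad \text{minimize } \sum_{j=1}^n f_j(x_j)\quad \text{subject to}\quad \sum_{j=1}^n c_j(x_j)\le 0,\quad x_j\in X_j,\ \ j=1,\dots,n.
$$

Here $f_j:R^{d_j}\to R$ and the components of $c_j:R^{d_j}\to R^m$ are convex, and $X_j\subset R^{d_j}$ is nonempty, closed and convex. Inequalities, maxima and minima of vectors are taken componentwise, and $[s]_+=\max\{0,s\}$.

It is convenient to average over the blocks. Put $X=X_1\times\cdots\times X_n$ and

$$
f(x)=\frac1n\sum_{j=1}^n f_j(x_j),\qquad c(x)=\frac1n\sum_{j=1}^n c_j(x_j),\qquad L(x,y)=f(x)+\langle y,c(x)\rangle .
$$

The dual problem is

$$
\text{(D)}\qquad \text{maximize } g(y)=\inf_{x\in X}L(x,y)\quad\text{subject to}\quad y\ge0 .
$$

The factor $1/n$ changes neither solution set.

The proof in [7] has four stages. Minimax theorems [10] identify the algorithm with the alternating direction method of multipliers (ADMM) for (D). The convergence theorem for ADMM [2] then gives convergence of the multipliers. A theorem on epi-convergence [14] is used to pass to the limit in the subproblems. Finally, subdifferential calculus gives the Karush-Kuhn-Tucker conditions. Banjac, Rey, Goulart and Lygeros [1] likewise start from convergence of the multipliers in treating a decentralized version with affine conic constraints.

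Another approach is to estimate the primal errors directly by a Lyapunov function. The best-known proof of this kind is that of Boyd et al. [3, Appendix A] for linear constraints. Chen, Sun and Toh [4] supply conditions for solvability of the subproblems and boundedness of the iterates, and Xiong and Xu [15] treat a closely related method with nonlinear inequalities. These analyses assume a saddle point or a Karush-Kuhn-Tucker point. In the setting of [7], its existence must first be deduced.

We also use a Lyapunov function, but compare its decrease with the single function

$$
\Phi(x)=f(x)+\frac r2\left\|\left[y^*+\frac1r c(x)\right]_+\right\|^2, \tag{1.1}
$$

where $y^*$ solves (D) and $r>0$ is the parameter of the algorithm. Up to a constant, $\Phi$ is Rockafellar's augmented Lagrangian [11] at $y^*$. When (P) has a nonempty bounded solution set, we show that $\Phi$ has compact level sets in $X$, that its minimizers solve (P), and that the errors $\Phi(x^{(k)})-\min_X\Phi$ are summable. Both assertions of Fukushima's theorem follow at once. Sections 2 and 3 contain the entire proof. Section 4 credits its ingredients and compares it with earlier arguments.

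## 2. Preliminaries

We shall use the evident implication

$$
s\le s'\quad\Longrightarrow\quad \|[s]_+\|\le\|s'\| \tag{2.1}
$$

and one lemma, which applies both to $\Phi$ and to the subproblems of the algorithm.

**Lemma 2.1** *Let $C\subset R^l$ be closed and convex, let $\varphi:R^l\to R$ and the components of $h:R^l\to R^m$ be convex, and let $w\in R^m$. Put*

$$
\Psi(u)=\varphi(u)+\tfrac12\|[w+h(u)]_+\|^2 .
$$

(a) *If $S=\{u\in C\mid \varphi(u)\le\varphi(u_0),\ h(u)\le h(u_0)\}$ is bounded for some $u_0\in C$, then every level set $\{u\in C\mid\Psi(u)\le\alpha\}$ is compact. In particular, $\Psi$ attains its minimum on $C$.*

(b) *If $\hat u$ minimizes $\Psi$ on $C$ and $z=[w+h(\hat u)]_+$, then $\hat u$ minimizes $\varphi+\langle z,h\rangle$ on $C$.*

**Proof.** (a) The level sets are closed and convex. Suppose that one is unbounded, and increase $\alpha$ so that it contains $u_0$. It then contains a half-line $u_0+tv$, $t\ge0$: take for $v$ a limit of unit vectors pointing from $u_0$ to points of the set that tend to infinity.

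Along this half-line, $\varphi\le\alpha$, while convexity gives $\varphi\ge-O(t)$ as $t\to\infty$. Hence $\Psi\le\alpha$ forces $h_i\le O(\sqrt t)$ for each $i$. But a convex function $\psi$ on $[0,\infty)$ with $\psi(t)\le O(\sqrt t)$ never exceeds $\psi(0)$, as one sees by letting $t\to\infty$ in

$$
\psi(s)\le(1-s/t)\,\psi(0)+(s/t)\,\psi(t).
$$

Applied to $\varphi$ and the $h_i$, this puts the half-line in $S$, a contradiction.

(b) For $u\in C$ and $0\le t\le1$, convexity and (2.1) give

$$
\Psi(\hat u)\le\Psi(\hat u+t(u-\hat u))\le\varphi(\hat u)+t(\varphi(u)-\varphi(\hat u))+\tfrac12\|z+t(h(u)-h(\hat u))\|^2 .
$$

The right side equals $\Psi(\hat u)$ at $t=0$. Its derivative there, $\varphi(u)-\varphi(\hat u)+\langle z,h(u)-h(\hat u)\rangle$, is therefore nonnegative. □

## 3. Algorithm

The hypotheses and the algorithm are those of [7].

**Assumption.** (P) has a nonempty bounded solution set, and (D) has a solution.

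**Algorithm 1.** Take any $r>0$ and any $z_j^{(0)},p_j^{(0)}\in R^m$, $j=1,\dots,n$. For $k=0,1,\dots$ and each $j$, compute

$$
\begin{aligned}
y^{(k+1)}&=\frac1n\sum_{\ell=1}^n\Big(z_\ell^{(k)}-\frac1r p_\ell^{(k)}\Big),\\
x_j^{(k+1)}&\in\arg\min_{x_j\in X_j}\Big\{f_j(x_j)+\frac r2\Big\|\Big[y^{(k+1)}+\frac1r\big(p_j^{(k)}+c_j(x_j)\big)\Big]_+\Big\|^2\Big\},\\
z_j^{(k+1)}&=\Big[y^{(k+1)}+\frac1r\big(p_j^{(k)}+c_j(x_j^{(k+1)})\big)\Big]_+,\\
p_j^{(k+1)}&=p_j^{(k)}+r\big(y^{(k+1)}-z_j^{(k+1)}\big).
\end{aligned}
$$

Dividing $f_j$, $c_j$ and $p_j^{(k)}$ by $r$ turns this into the algorithm with $r=1$, without changing $x^{(k)},y^{(k)},z^{(k)}$ or the solution sets. We therefore take $r=1$ from now on.

The subproblems are solvable by Lemma 2.1(a), with $u_0$ the $j$th block of a solution of (P). Indeed, replacing that block by any point of $S$ gives another solution of (P), so $S$ is bounded.

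**Theorem 3.1** (Fukushima [7]) *Under the Assumption, every sequence $\{x^{(k)}\}$ produced by Algorithm 1 is bounded, and all its limit points solve* (P).

**Proof.** Fix a solution $y^*$ of (D) and define $\Phi$ by (1.1). By Lemma 2.1(a), with $u_0$ a solution of (P), the level sets of $\Phi$ in $X$ are compact. Since $\Phi$ is continuous, it suffices to prove two claims.

*(i) Every minimizer $x^*$ of $\Phi$ on $X$ solves* (P).

Put $z=[y^*+c(x^*)]_+$. Lemma 2.1(b) and the optimality of $y^*$ give

$$
L(x^*,z)=g(z)\le g(y^*)\le L(x^*,y^*). \tag{3.1}
$$

The vector $z-y^*=\max\{c(x^*),-y^*\}$ lies componentwise between $0$ and $c(x^*)$. Together with (3.1), this yields

$$
\|z-y^*\|^2\le\langle z-y^*,c(x^*)\rangle\le0 .
$$

Thus $z=y^*$, and so $c(x^*)\le0$. For every feasible $x$, (2.1) now gives

$$
f(x^*)+\tfrac12\|y^*\|^2=\Phi(x^*)\le\Phi(x)\le f(x)+\tfrac12\|y^*\|^2, \tag{3.2}
$$

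which proves (i).

*(ii) $\Phi(x^{(k)})\to\min_X\Phi$.*

Fix a minimizer $x^*$ and put $p_j^*=c(x^*)-c_j(x_j^*)$. With a bar denoting the average over $j$, we have

$$
\bar p^{\,*}=0,\qquad p_j^*+c_j(x_j^*)\le0. \tag{3.3}
$$

Fix $k\ge1$, omit the superscript $(k)$, and set

$$
a_j=z_j-y^*,\qquad b_j=p_j-p_j^*,\qquad V_k=\frac1{2n}\sum_j\|a_j+b_j\|^2 .
$$

With $w_j=y^{(k)}+p_j^{(k-1)}$, the updates read $z_j=[w_j+c_j(x_j)]_+$ and $p_j=w_j-z_j$. Hence $p_j+c_j(x_j)=\min\{0,w_j+c_j(x_j)\}$, so that

$$
p_j+c_j(x_j)\le0,\qquad\langle z_j,p_j+c_j(x_j)\rangle=0. \tag{3.4}
$$

Lemma 2.1(b), followed by (3.3), (3.4) and $z_j\ge0$, gives

$$
f_j(x_j)-f_j(x_j^*)\le\langle z_j,c_j(x_j^*)-c_j(x_j)\rangle\le\langle z_j,b_j\rangle. \tag{3.5}
$$

Also $c(x)\le-\bar p=-\bar b$. By (2.1) and the equality in (3.2), it follows that

$$
\begin{aligned}
\Phi(x)-\Phi(x^*)&\le\frac1n\sum_j\langle z_j,b_j\rangle+\frac12\|y^*-\bar b\|^2-\frac12\|y^*\|^2\\
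&=\frac1n\sum_j\langle a_j,b_j\rangle+\frac12\|\bar b\|^2 .
\end{aligned} \tag{3.6}
$$

The next iterate satisfies $z_j^{(k+1)}+p_j^{(k+1)}=y^{(k+1)}+p_j=\bar z+p_j-\bar p$. Since the vectors $b_j-\bar b$ sum to zero,

$$
V_{k+1}=\frac1{2n}\sum_j\|\bar a+b_j-\bar b\|^2=\frac12\|\bar a\|^2+\frac1{2n}\sum_j\|b_j\|^2-\frac12\|\bar b\|^2 .
$$

Subtracting this from $V_k$, we find

$$
V_k-V_{k+1}=\frac1n\sum_j\langle a_j,b_j\rangle+\frac12\|\bar b\|^2+\frac1{2n}\sum_j\|a_j-\bar a\|^2 . \tag{3.7}
$$

Comparison with (3.6) gives

$$
0\le\Phi(x^{(k)})-\min_X\Phi\le V_k-V_{k+1}. \tag{3.8}
$$

As $V_k\ge0$, these errors have sum at most $V_1$ and hence tend to zero. □

## 4. Discussion

The ingredients of the proof are known, and were proved above so that no work is left to a citation. Lemma 2.1(a) is a recession argument of the kind found in [10], in [7] and in [4, Corollary 2.1]. Lemma 2.1(b) and the exactness property (i) belong to the theory of augmented Lagrangians in [11]. Up to a factor, $V_k$ is the squared distance to a fixed point of the Douglas-Rachford iteration [6, 9]. The splitting into averages and deviations behind (3.7) also underlies Spingarn's method [13]. Bounds on objective errors by differences of squared distances appear in He and Yuan [8], Davis and Yin [5], and Xiong and Xu [15, Lemma 3.1]. Sabach and Teboulle [12] use augmented Lagrangian gaps to derive convergence rates.

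The contribution here is the reduction of the whole theorem to (3.8). None of the four stages of [7] remains. The shortest alternative known to us is to adapt the Lyapunov proof of [3]. That requires one to rewrite Algorithm 1 as a linearly constrained ADMM and to establish a saddle point and solvability of the subproblems. One must then show that the residuals vanish, use boundedness of the multipliers to deduce convergence of the objective values, and finally bound the primal iterates.

The present proof needs no reformulation and no separate limit arguments for residuals, multipliers and objective values. The reason is that the term $\frac12\|\bar b\|^2$ in (3.7) is exactly what is needed to cover the penalty in $\Phi$, which measures infeasibility and objective error together. The same function supplies the comparison point $x^*$ and the compactness. We note that [3, 4, 15] cover other problems as well, whereas our argument is specific to (P).

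Convergence of the multipliers is not part of Theorem 3.1, but it is the starting point of the proof in [7]. For completeness, we recover it from the estimates above.

**Corollary 4.1** *Under the Assumption, $\{p^{(k)}\}$ converges, and $\{y^{(k)}\}$ and all the $\{z_j^{(k)}\}$ converge to one solution of* (D).

**Proof.** The equality $y^*=[y^*+c(x^*)]_+$ implies $\langle y^*,c(x^*)\rangle=0$, so $g(y^*)=f(x^*)$ by (3.1). From (3.5) and $c(x)\le-\bar b$ we obtain

$$
\frac1n\sum_j\langle a_j,b_j\rangle\ge L(x,y^*)-f(x^*)\ge0. \tag{4.1}
$$

The three terms on the right of (3.7) are thus nonnegative. Hence $V_k$ is nonincreasing, $\bar p^{(k)}\to0$ and $z_j^{(k)}-\bar z^{(k)}\to0$. By (4.1), we also have

$$
\frac1{2n}\sum_j\big(\|a_j\|^2+\|b_j\|^2\big)\le V_k. \tag{4.2}
$$

Together with Theorem 3.1, this shows that $\{(x^{(k)},z^{(k)},p^{(k)})\}$ has a limit point $(x^\circ,z^\circ,p^\circ)$. Here $x^\circ$ solves (P), $\bar p^{\,\circ}=0$, and all the $z_j^\circ$ equal one vector $y^\circ\ge0$.

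Passing to the limit in (3.4) shows that $(x^\circ,p^\circ)$ satisfies (3.3) and that $\langle y^\circ,c(x^\circ)\rangle=0$. Passing to the limit in the conclusion of Lemma 2.1(b) for each subproblem shows that $x^\circ$ minimizes $L(\cdot,y^\circ)$ on $X$. Thus $g(y^\circ)=f(x^\circ)=g(y^*)$, and $y^\circ$ solves (D).

The only properties of $(x^*,y^*,p^*)$ used in (3.7), (4.1) and (4.2) are $x^*\in X$, $y^*\ge0$, (3.3) and $g(y^*)=f(x^*)$. We may therefore replace this triple by $(x^\circ,y^\circ,p^\circ)$. The new $V_k$ is nonincreasing and tends to zero along a subsequence, so $V_k\to0$. By (4.2), $z_j^{(k)}\to y^\circ$ and $p_j^{(k)}\to p_j^\circ$. Finally, $y^{(k+1)}=\bar z^{(k)}-\bar p^{(k)}\to y^\circ$. □

## References

[1] G. Banjac, F. Rey, P. Goulart and J. Lygeros, Decentralized resource allocation via dual consensus ADMM, arXiv:1809.07376, 2018.

[2] D.P. Bertsekas and J.N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

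[3] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, *Foundations and Trends in Machine Learning* vol. **3**, pp. 1-122, 2011.

[4] L. Chen, D. Sun and K.-C. Toh, A note on the convergence of ADMM for linearly constrained convex optimization problems, arXiv:1507.02051, 2015.

[5] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834, 2014.

[6] J. Eckstein and D.P. Bertsekas, On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Mathematical Programming* vol. **55**, pp. 293-318, 1992.

[7] M. Fukushima, Application of the alternating direction method of multipliers to separable convex programming problems, *RIMS Kôkyûroku* vol. **789**, pp. 51-65, 1992. See also *Computational Optimization and Applications* vol. **1**, pp. 93-111, 1992.

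[8] B. He and X. Yuan, On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method, *SIAM Journal on Numerical Analysis* vol. **50**, pp. 700-709, 2012.

[9] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM Journal on Numerical Analysis* vol. **16**, pp. 964-979, 1979.

[10] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] R.T. Rockafellar, A dual approach to solving nonlinear programming problems by unconstrained optimization, *Mathematical Programming* vol. **5**, pp. 354-373, 1973.

[12] S. Sabach and M. Teboulle, Faster Lagrangian-based methods in convex optimization, arXiv:2010.14314, 2020.

[13] J.E. Spingarn, Applications of the method of partial inverses to convex programming: Decomposition, *Mathematical Programming* vol. **32**, pp. 199-223, 1985.

[14] R.J.B. Wets, Convergence of convex functions, variational inequalities and convex optimization problems, in R.W. Cottle, F. Giannessi and J.-L. Lions (eds.), *Variational Inequalities and Complementarity Problems*, Wiley, 1980, pp. 375-403.

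[15] Z. Xiong and Y. Xu, Alternating direction method of multipliers for nonlinear constrained convex problems and applications to distributed resource allocation and constrained machine learning, arXiv:2601.06977, 2026.
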